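# Hidden Confounders in Factored Reinforcement Learning: A Sharp Threshold and the Value of a Causal Graph Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse causal graph makes reinforcement learning efficient when no hidden variable influences two state variables at once. With such confounders, the standard guarantees are exponential in the size of the largest confounded component, which can be the whole state. We show that learnability is governed by a percolation process instead. Let each of the $d$ state variables have at most $m$ hidden parents, and let each confounder have at most $\Delta$ children and be redrawn at every step. Suppose that a variable departs from its nominal mechanism with probability at most $\rho$. If $\rho(m-1)(\Delta-1)<1$, posterior sampling with a partial graph prior has Bayesian regret $\tilde O(dH^2K^{1-\alpha})$ over $K$ episodes of length $H$, for an explicit $\alpha>0$. If $\rho(m-1)(\Delta-1)>1$, there are instances with constant alphabets on which every algorithm needs $e^{\Omega(d)}$ episodes, even when given the graph. Below the threshold, prior knowledge controls the exponent $\alpha$: hiding one edge per variable raises the sample complexity from polynomial to $d^{\Theta(\log d)}$. Finally, confounders that span two consecutive steps are strictly harder. They can force exponential sample complexity even when the percolation is subcritical.

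## 1 Introduction

A sparse causal graph turns a Markov decision process (MDP) into a factored MDP, whose regret is polynomial in the number of variables although the number of states is exponential (Osband & Van Roy, 2014). Mutti et al. (2024) showed that a partial graph is already useful. Their algorithm, C-PSRL, treats the missing edges as latent and runs posterior sampling over graphs and parameters together.

These guarantees assume that there is no confounding, which is hard to defend in an application such as a treatment study. An unrecorded meal moves both glucose and blood pressure, and unrecorded exercise moves both blood pressure and heart rate. Each hidden cause touches a few measurements, but together they can link all of them.

Mutti et al. leave confounding as an open problem and distinguish three types. Type (1), among the current variables, does not affect transitions. Type (2), between current and next variables, is the one they expect to be hardest. Type (3) acts among the next variables.

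The standard remedy for type (3) is to merge each set of linked variables, called a c-component (Tian & Pearl, 2002), into one factor. Its cost is exponential in the size of the component, however weak the confounding is. We ask how much confounding factored reinforcement learning can tolerate, and what a graph prior is worth when confounding is present. The answer depends on the number

$$R=\rho\,(m-1)(\Delta-1),$$

which combines the strength $\rho$ of the confounding with its two degrees. The contributions are:

- A regret bound for C-PSRL that holds whenever $R<1$, for every prior, with no dependence on the size of the c-components (Theorem 1).
- An $e^{\Omega(d)}$ lower bound for every $\rho,m,\Delta$ with $R>1$, which makes $R=1$ the exact threshold (Theorem 2).
- A proof that prior knowledge changes the exponent of the regret, so that a graph prior can be worth a superpolynomial factor (Theorem 3).
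- A separation showing that type (2) is strictly harder than type (3) (Theorem 4).

All proofs are given in full in the appendices.

## 2 Problem formulation

**Notation.** We write $[n]=\{1,\dots,n\}$, $x[J]$ for the restriction of a vector, and $P_B$ for a marginal of a distribution. The total variation norm, half the $\ell_1$ norm, is $\|\cdot\|$. In a finite abelian group, a *$\beta$-noise* equals $0$ with probability $\beta$ and is otherwise drawn uniformly. The sum of independent $\beta$- and $\beta'$-noises is a $\beta\beta'$-noise.

### 2.1 Causal graphs with confounders

There are $d_X$ state-action variables and $d$ next-state variables $Y_1,\dots,Y_d$, each with at most $N\ge2$ values. The confounders $C=(C_i)$ are independent and unobserved, with finite supports of any size.

Variable $Y_j$ has observed parents $z_j\subseteq[d_X]$ and hidden parents $u_j$, where $|z_j|\le Z$ and $|u_j|\le m$. Each confounder has at most $\Delta$ children. We take $Z\ge1$ and $m,\Delta\ge2$, and write $z(B)$ and $u(B)$ for unions over $j\in B$.

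Two variables are *siblings* if they share a hidden parent. The sibling graph has degree at most $D=m(\Delta-1)$, and its components are the c-components. The word "connected" always refers to this graph.

### 2.2 Confounded factored MDPs

The confounders are redrawn at every step, so a model $\mathcal F$ is an MDP with transitions

$$p(y\mid x)=\mathbb E_C\prod_{j=1}^d p_j\big(y_j\mid x[z_j],C[u_j]\big),\qquad x=(s,a).$$

An episode has $H$ steps and $H-1$ transitions. The initial distribution and the rewards $r_h(s,a)\in[0,1]$ are known and arbitrary. The expected return of a policy $\pi$ is $V_{\mathcal F}(\pi)$. This setting covers types (1) and (3). Type (2) is the subject of Section 6.

### 2.3 Confounding strength induces percolation

The *nominal mechanism* of $Y_j$ is $\bar p_j(\cdot\mid x)=\mathbb E_C\,p_j(\cdot\mid x,C)$.

**Definition 1 (Strength).** A model has strength at most $\rho\in(0,1]$ if $p_j(y\mid x,c)\ge(1-\rho)\,\bar p_j(y\mid x)$ for all $j,y,x,c$.

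This is a one-sided, per-variable analogue of the marginal sensitivity model (Tan, 2006; Bruns-Smith, 2021). Every model has strength at most $1$, and an unconfounded model has arbitrarily small strength.

Definition 1 says that $p_j=(1-\rho)\bar p_j+\rho\,\tilde p_j$ for some mechanism $\tilde p_j$. We can thus imagine that each variable tosses a coin and is *open* with probability $\rho$, and that only open variables respond to the confounders. The learner never sees these coins. The *cluster* $\mathcal C(j)$ is the component of $j$ among the open variables, and is empty if $j$ is closed.

**Definition 2 (Subcriticality).** For $\kappa>0$, a model of strength at most $\rho$ is $(\rho,\kappa)$-subcritical if $\mathbb P(|\mathcal C(j)|\ge n)\le e^{-\kappa n}$ for all $j$ and $n\ge1$.

**Lemma 1.** If $R<1$, every model of strength at most $\rho$ is $(\rho,\kappa)$-subcritical with $\kappa=R-1-\ln R$.

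### 2.4 Learning with a partial causal graph prior

A *graph prior* gives, for each $j$, a list of at most $M$ candidates for the pair formed by the observed parents and the siblings of $Y_j$. A known graph has $M=1$. If the siblings and $\eta$ observed parents of each variable are known, then $M\le(d_X+1)^{Z-\eta}$. With no knowledge, $M\le(d_X+1)^{Z+D}$.

The true model $\mathcal F_*$ is drawn from a prior $P_0$ on models consistent with these lists. An algorithm that plays $\pi_k$ in episode $k$ has Bayesian regret

$$\mathcal{BR}(K)=\mathbb E\sum_{k=1}^K\Big(\max_\pi V_{\mathcal F_*}(\pi)-V_{\mathcal F_*}(\pi_k)\Big).$$

## 3 Causal PSRL with confounders

We study the algorithm of Mutti et al. (2024), run with a prior on confounded models. In episode $k$ it does the following.

1. Sample a graph from its posterior.
2. Sample the mechanisms and confounder laws from their posterior given that graph, obtaining $\mathcal F_k$.
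3. Play an optimal policy $\pi_k$ of $\mathcal F_k$ and update the posterior.

The algorithm never estimates clusters. As in the original analysis, we assume exact sampling and planning and study statistical efficiency only.

## 4 Regret analysis

**Theorem 1 (Below the threshold).** Let $P_0$ be any prior on $(\rho,\kappa)$-subcritical models consistent with the graph prior. Then C-PSRL satisfies

$$\mathcal{BR}(K)=\tilde O\Big(dH^2\big(K^{1-\alpha}+\sqrt{WK}\big)\Big),\qquad W=2^{10}D^2MN^{2Z+1},\qquad \alpha=\frac{\kappa}{2\kappa+\ln W}.$$

The hidden factor is an absolute constant times $\sqrt Z\ln(2Nd_XHK)$. By Lemma 1, the bound applies whenever $R<1$.

Appendix A contains the proof, which has two steps.

**Step 1.** We show that small marginals control the whole transition law.

**Lemma 2 (Local to global).** Let $P$ and $P'$ be the next-state laws of two $(\rho,\kappa)$-subcritical models at the same $x$. For $\ell\ge1$, let $\mathcal K$ be the family of nonempty sets of size at most $\ell$ that are connected in at least one of the two models. Then

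$$\|P-P'\|\le 2d\,e^{-\kappa(\ell+1)}+8^\ell\sum_{B\in\mathcal K}\|P_B-P'_B\|.$$

The two models may have different graphs, whose union need not be subcritical. Although the clusters are hidden, the law of a cluster $B$ can be recovered from observable marginals at the price of a factor $\rho^{-|B|}$. The probability that $B$ is open cancels this factor exactly.

**Step 2.** We place confidence sets on these marginals, count those that the graph prior allows, and optimize $\ell$.

**Theorem 2 (Above the threshold).** Let $R>1$. There are $N$ and $c>0$, depending only on $\rho,m,\Delta$, with the following property. For every large multiple $d$ of $\Delta$ and every $H\ge2$, some prior on models of strength at most $\rho$ forces every algorithm to incur

$$\mathcal{BR}(K)\ge cHK\qquad\text{whenever }HK\le e^{cd}.$$

These models share one known graph, with $Z=1$ and $d_X=O(d)$. The reward is a sum of terms involving at most $m+1$ variables each.

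Appendix B contains the proof, which has three steps.

**Step 1.** We find a graph in which all sets of at most $\delta d$ variables are nearly trees, while the open variables contain a linear number of independent cycles. Such a graph exists as soon as $R>1$.

**Step 2.** We let each variable report a random linear function of its hidden parents. The dimensions are tuned so that small sets of reports are exactly uniform, while the open reports together are compressible.

**Step 3.** A variable reports only if the action matches its coordinate of a secret key, and the reward pays for compressing the state. Keys with few correct coordinates reveal nothing.

### 4.1 Discussion of the regret

By Theorem 1, the average regret falls below $\varepsilon$ after

$$(dH^2/\varepsilon)^{2+(\ln W)/\kappa}+W(dH^2/\varepsilon)^2$$

episodes, up to logarithms. With a known graph and constant $N,Z,m,\Delta$, the worst-case sample complexity is therefore polynomial for $R<1$ and, for large enough $N$, exponential for $R>1$. For example, with $m=2$ and $\Delta=3$ the transition occurs at $\rho=1/2$.

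As $\rho\to0$ we have $\alpha\to1/2$, which recovers the usual $\sqrt K$ rate. We have not optimized the powers of $H$ and $N$.

The threshold is a worst-case statement over graphs with the given degrees and over constant alphabets. A particular graph may remain subcritical beyond $R=1$, and Theorem 1 then still applies to it.

## 5 Prior knowledge sets the exponent

Without confounding, missing edges affect the factor in front of $\sqrt K$ (Rosenberg & Mansour, 2021; Mutti et al., 2024). In Theorem 1 they also enter the exponent, through $M$. This is unavoidable.

**Theorem 3.** Let $\rho\in(0,1)$, and take integers $g\ge1$, $q\ge0$ and $\ell\ge3$ with $\rho^{2\ell}\le1/2$. Set $M=2^{gq}$. There is a prior on binary models of strength at most $\rho$, with $m=\Delta=2$, $Z=g+1$, $H=q+2$ and $d=O(\ell g2^q)$, under which every algorithm incurs

$$\mathcal{BR}(K)\ge\frac{\rho^\ell K}{4\ell}\qquad\text{whenever }K\le\tfrac18\big(2M/\rho^2\big)^\ell.$$

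The siblings are known, at most $g$ parents of any variable are unknown, and each list has at most $M$ candidates.

The proof is in Appendix C. These models are subcritical, since $R=\rho$. Letting $\ell$ grow and taking the largest allowed $K$ gives

$$\mathcal{BR}(K)=\Omega\big(K^{1-\alpha'}/\log K\big),\qquad \alpha'=\frac{\ln(1/\rho)}{2\ln(1/\rho)+\ln(2M)},$$

with only $d=O(\log K)$ variables. This exponent has the same form as $\alpha$, and for fixed $\rho,N,Z$ both are $\Theta(1/\log 2M)$. The case $q=0$ shows that any fixed $\rho>0$ rules out regret $\mathrm{poly}(d,H)\sqrt K$, even with a known graph.

**Corollary 1.** Let $N=Z=m=\Delta=2$, $\rho=1/2$, $H\le d$ and $d_X\le3d$. Consider the worst-case number of episodes needed to bring the average regret below $1/(4d)$. It is $d^{O(1)}$ if the graph is known, and $d^{O(\log d)}$ if no edge is known. If one parent per variable is missing, it is already $d^{\Omega(\log d)}$ for infinitely many $d$.

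*Proof.* The upper bounds follow from Theorem 1, where $1/\alpha$ is $O(1)$ and $O(\log d)$ respectively. For the lower bound, take $g=1$ and $\ell=q$ in Theorem 3. The construction has $q2^q\le d\le q2^{q+1}$, so the average regret is at least $1/(4d)$ for all $K\le2^{q^2}$. ∎

## 6 Confounding across time is strictly harder

In a *two-step model*, $H=2$ and the confounders are drawn once per episode. They may have children among the coordinates of both $s_1$ and $s_2$, and the coordinates of $s_1$ have no observed parents. This is the smallest setting that includes type (2). Strength, siblings and subcriticality are defined as before on these $2d$ variables, and policies may use the whole history.

**Theorem 4.** There are constants $\rho<1$, $\kappa>0$, $c>0$ and $N$ with the following property. For infinitely many $d$, some prior on $(\rho,\kappa)$-subcritical two-step models forces every algorithm to incur $\mathcal{BR}(K)\ge cK$ for all $K\le e^{cd}$. The models share one known graph, with $m=2$, $\Delta=3$ and $Z=1$.

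The hypothesis that gives polynomial sample complexity in Theorem 1 thus fails to do so here. A later variable can compare an earlier variable with their common confounder and recover the earlier variable's private noise. This works even when the earlier variable was closed, so the noise itself becomes a shared hidden cause. Appendix D uses this to carry correlations across closed variables.

## 7 Related work

**Factored MDPs.** Our use of confidence sets for posterior sampling follows Osband et al. (2013) and Osband & Van Roy (2014). Comparing two models on the union of their parent sets follows Rosenberg & Mansour (2021). Like Mutti et al. (2024), the factored analyses assume conditionally independent next-state variables. Deng et al. (2022) allow correlated transitions but require a linear value function.

**Learning with confounders.** The closest work is that of Acharya et al. (2018), who learn causal models with bounded c-components. They also show that the number of interventions must be exponential in the component size, and our hard instances follow their idea of a difference that only one intervention reveals. The guarantees of Zhang & Bareinboim (2020) and Sawarni et al. (2023) are also stated through c-components. Theorem 1 removes that dependence, and Theorem 2 shows exactly how much confounding brings it back.

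**Percolation and local indistinguishability.** Splitting a noisy circuit into percolation clusters goes back at least to Aharonov (2000), and Polyanskiy & Wu (2020) bound mutual information by percolation. Mossel (2001) showed that large alphabets bring reconstruction on trees down to the percolation threshold. Obtaining bounded independence from expansion is standard (e.g., Mossel et al., 2003), and Kumar et al. (2026) study local indistinguishability as an obstacle to learning. Theorem 4 has an analogue in quantum networks, where local processing can beat classical percolation (Acín et al., 2007). None of these works concerns exploration.

## 8 Conclusion

Factored reinforcement learning tolerates confounding of constant strength, even when the confounders link the entire state. For confounders that act within one step, the limit is $\rho(m-1)(\Delta-1)=1$. Below this limit, a causal graph prior is worth more than it is without confounding, because it determines the exponent of the regret.

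We leave open the boundary case $R=1$, the threshold for a fixed small alphabet, the threshold for confounding across time, and computational efficiency.

## Appendix A. Regret below the threshold

### A.1 Proof of Lemma 1

Put $b=(m-1)(\Delta-1)$, so that $R=\rho b$ and $D\le2b$. The case $n=1$ holds because $\rho\le Re^{1-R}=e^{-\kappa}$.

Given that $j$ is open, explore its cluster by processing open variables one at a time. Processing a variable reveals the coins of its unrevealed siblings. The first variable reveals at most $D$ coins. Each later variable was reached through a confounder whose children are all revealed, so it reveals at most $b$.

Hence $|\mathcal C(j)|\ge n+1$ requires $n$ open coins among the first $D+(n-1)b\le(n+1)b$. The exponential Markov inequality with base $1/R$ gives

$$\mathbb P(|\mathcal C(j)|\ge n+1)\le\rho R^n\big(1+\rho(1/R-1)\big)^{(n+1)b}\le\big(Re^{1-R}\big)^{n+1}.\qquad∎$$

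### A.2 Proof of Lemma 2

Let $\tilde P$ be the next-state law when every $p_j$ is replaced by $\tilde p_j$, and let $\bar p_B=\bigotimes_{j\in B}\bar p_j$. Primes refer to the second model. Put $\delta_B=\|P_B-P'_B\|$ and $\tilde\delta_B=\|\tilde P_B-\tilde P'_B\|$. Both are monotone in $B$. We also use that total variation is subadditive over products.

**Inverting the noise.** Expanding $\mathbb E_C\prod_{j\in B}\big(p_j-(1-\rho)\bar p_j\big)$ gives

$$\rho^{|B|}\tilde P_B=\sum_{S\subseteq B}(\rho-1)^{|B\setminus S|}\,P_S\otimes\bar p_{B\setminus S}.$$

Each measure on the right is a product of at most $|B|$ marginals of $P_B$. Subtracting the same identity for the second model yields

$$\rho^{|B|}\tilde\delta_B\le 2^{|B|}|B|\,\delta_B.\tag{1}$$

**Conditioning on the coins.** Let $\omega$ be the set of open variables, taken to be the same in both models. Since $P=\mathbb E_\omega[\tilde P_\omega\otimes\bar p_{[d]\setminus\omega}]$,

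$$\|P-P'\|\le\sum_j\delta_{\{j\}}+\mathbb E_\omega\tilde\delta_\omega.\tag{2}$$

**Comparing two partitions.** Let $\mathcal B$ and $\mathcal B'$ be the partitions of $\omega$ into clusters in the two models. Distinct clusters have disjoint hidden parents. So $\tilde P_\omega$ is a product over $\mathcal B$, and $\tilde P'_\omega$ is a product over $\mathcal B'$. With $B$ ranging over $\mathcal B$ and $B'$ over $\mathcal B'$, define

$$\nu=\bigotimes_{B'}\tilde P_{B'}=\bigotimes_{B,B'}\tilde P_{B\cap B'},\qquad \nu'=\bigotimes_{B}\tilde P'_{B}=\bigotimes_{B,B'}\tilde P'_{B\cap B'}.$$

Each $B$ meets at most $|B|$ blocks of $\mathcal B'$. The triangle inequality along $\tilde P_\omega,\nu',\nu,\tilde P'_\omega$ therefore gives

$$\tilde\delta_\omega\le\sum_{B}\tilde\delta_B+\sum_{B}|B|\tilde\delta_B+\sum_{B'}\tilde\delta_{B'}.$$

With probability at least $1-2de^{-\kappa(\ell+1)}$, all blocks of both partitions belong to $\mathcal K$. Since $\mathbb P(B\subseteq\omega)=\rho^{|B|}$,

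$$\mathbb E_\omega\tilde\delta_\omega\le2de^{-\kappa(\ell+1)}+\sum_{B\in\mathcal K}(|B|+2)\rho^{|B|}\tilde\delta_B.$$

Combine this with (1) and (2). For $|B|=n$, the coefficient of $\delta_B$ is at most $1+n(n+2)2^n\le(n+1)^22^n\le8^n$. ∎

### A.3 Proof of Theorem 1

Fix $\ell\ge1$, and put $\iota=2Z\ell\ln(2Nd_XHK)$ and $L=N^\ell\iota$.

**Confidence sets.** A *cell* is a triple $(B,J,w)$, where $B\subseteq[d]$ has size at most $\ell$, $J\subseteq[d_X]$ has size at most $2Z\ell$, and $w$ is a value of $x[J]$. There are at most $(2Nd_X)^{3Z\ell}$ cells. Let $n_k(J,w)$ count the transitions before episode $k$ with $x[J]=w$.

In a model with $z(B)\subseteq J$, the law of $Y[B]$ given $x$ depends only on $w$. Let $\mathcal M_k$ contain the models for which this law is within $\sqrt{L/n_k(J,w)}$ of the empirical law, for every such cell with $n_k(J,w)\ge1$.

Condition on $\mathcal F_*$, and fix a cell with $z^{\mathcal F_*}(B)\subseteq J$, an event for $Y[B]$, and $n\le KH$. By the Azuma–Hoeffding inequality, the frequency of the event in the first $n$ visits exceeds its probability by $\sqrt{L/n}$ with probability at most $e^{-2L}$. Hence

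$$\mathbb P(\mathcal F_*\notin\mathcal M_k)\le(2Nd_X)^{3Z\ell}\,2^{N^\ell}KH\,e^{-2L}\le1/K.$$

**Regret decomposition.** Given the history, $\mathcal F_k$ and $\mathcal F_*$ have the same law and $\mathcal M_k$ is fixed. Thus $\mathbb P(\mathcal F_k\notin\mathcal M_k)\le1/K$, and

$$\mathcal{BR}(K)=\mathbb E\sum_k\big(V_{\mathcal F_k}(\pi_k)-V_{\mathcal F_*}(\pi_k)\big).$$

Call episode $k$ *good* if both models lie in $\mathcal M_k$. This is determined before the episode is played. Values lie in $[0,H]$, so telescoping the Bellman equations along the true trajectory gives

$$\mathcal{BR}(K)\le2H+H\,\mathbb E\sum_{k\text{ good}}\sum_{h<H}\big\|p^{\mathcal F_k}(\cdot\mid x_{k,h})-p^{\mathcal F_*}(\cdot\mid x_{k,h})\big\|.$$

Apply Lemma 2 to each term. For $B\in\mathcal K$, let $J=z^{\mathcal F_k}(B)\cup z^{\mathcal F_*}(B)$ and $w=x_{k,h}[J]$. Both models are close to the same empirical law, so

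$$\delta_B\le\min\big\{1,\,2\sqrt{L/n_k(J,w)}\big\}.$$

We charge this amount to the cell $(B,J,w)$.

**Counting.** A connected set of size $n$ is specified by a root, the shape of a rooted plane spanning tree, and the position of each child in the sibling list of its parent. A graph therefore has at most $d(4D)^{n-1}$ such sets. As $4D\ge8$, the total number of charges is at most $KHd(4D)^\ell$.

To count the distinct charged cells, fix $\mathcal F_*$. Add to this encoding the model in which $B$ is connected, and the candidate that $\mathcal F_k$ uses at each vertex of $B$. Decoding from the root recovers both $B$ and $J$. So at most

$$2d\sum_{n\le\ell}M^n(4D)^{n-1}N^{2Z\ell}\le d\,(4DMN^{2Z})^\ell$$

cells are ever charged.

**Summation.** A cell is charged at most once per step, so $n_k(J,w)\ge i-H$ at its $i$-th charge. A cell charged $n$ times thus contributes at most $\min\{n,H\}+4\sqrt{Ln}\le5\sqrt{HLn}$. The Cauchy–Schwarz inequality and the two counts give

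$$\mathcal{BR}(K)\le2H+2dH^2Ke^{-\kappa(\ell+1)}+5dH^2\sqrt{\iota KW^\ell}.$$

Choose $\ell=\max\{1,\lfloor\ln K/(2\kappa+\ln W)\rfloor\}$. Then $e^{-\kappa(\ell+1)}\le K^{-\alpha}$, $W^\ell\le\max\{W,K^{1-2\alpha}\}$ and $\iota\le2Z\ln^2(2Nd_XHK)$. ∎

## Appendix B. Hardness above the threshold

We use $d'=md/\Delta$ confounders. Define the *surplus* of $S\subseteq[d]$ as $\sigma(S)=(m-1)|S|-|u(S)|$. As before, $\omega$ contains each variable independently with probability $\rho$.

### B.1 The graph

**Lemma 3.** Let $R>1$. There are $\delta>0$ and $\gamma\in(0,1/4]$, with $1/\gamma$ an integer, such that for every large multiple $d$ of $\Delta$ some graph with the required degrees satisfies:

- (a) $\sigma(S)\le\gamma|S|$ whenever $|S|\le\delta d$;
- (b) $\mathbb E_\omega\max_{S\subseteq\omega}\sigma(S)\ge5\gamma d$.

*Proof.* Give each variable $m$ half-edges and each confounder $\Delta$ half-edges, and match the two sides uniformly at random. Parallel edges are merged.

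**Property (b) on average.** Consider first the infinite $(m,\Delta)$-biregular tree. Cut the edge between a variable and one of its hidden parents, and let $\zeta$ be the probability that the variable then lies in no infinite cluster. The associated branching process has mean $R>1$, so $\zeta<1$. With $w=\zeta^{\Delta-1}$, we have $1-\zeta=\rho(1-w^{m-1})$.

In the uncut tree, a variable lies in an infinite cluster with probability $\rho(1-w^m)$. A confounder has a child in an infinite cluster with probability $1-\zeta^\Delta$. Set

$$\sigma_0=(m-1)\rho(1-w^m)-\frac m\Delta(1-\zeta^\Delta)=m(1-\zeta)\left[\frac{\int_w^1v^{m-1}dv}{\int_w^1v^{m-2}dv}-\frac{\int_\zeta^1v^{\Delta-1}dv}{1-\zeta}\right].$$

The first ratio is the mean of a nondecreasing density on $[w,1]$. It is at least $(1+w)/2$, strictly if $m>2$. By convexity, the second ratio is at most $(1+w)/2$, strictly if $\Delta>2$. Since $R>1$ excludes $m=\Delta=2$, we get $\sigma_0>0$. Fix $\gamma$ with $5\gamma<\sigma_0$.

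In the random graph, let $S_n$ be the union of the clusters of size at least $n$. Membership in $S_n$ and in $u(S_n)$ depends on a neighborhood of bounded radius. Exposing that neighborhood closes a cycle with probability $O(1/d)$. Therefore

$$\lim_{n\to\infty}\lim_{d\to\infty}\mathbb E\,\sigma(S_n)/d=\sigma_0.$$

So the left side of (b), averaged over graphs, is at least $(\sigma_0-o(1))d$.

**Property (a) with high probability.** Let $\delta\le1/(2\Delta)$ and $|S|=n\le\delta d$. Expose the $mn$ half-edges of $S$ in turn. Each lands on an already reached confounder with conditional probability at most $2\Delta n/d$. The number of such repeats is $n+\sigma(S)$. Hence (a) fails with probability at most

$$\sum_{1\le n\le\delta d}\binom dn2^{mn}\Big(\frac{2\Delta n}d\Big)^{(1+\gamma)n}\le\sum_{1\le n\le\delta d}\Big[e\,2^m(2\Delta)^2(n/d)^\gamma\Big]^n.$$

Choose $\delta$ so that the bracket is at most $1/2$. The sum then tends to zero by dominated convergence. The left side of (b) is always at most $md$, so some graph satisfies both properties. ∎

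### B.2 The linear maps

Take a large multiple $q$ of $1/\gamma$, and put $t=(m-1-2\gamma)q$. Let the confounders be uniform on $\mathbb F_2^q$. Define

$$L_j(C)=\sum_{i\in u_j}T_{ji}C_i\in\mathbb F_2^t,$$

where the $T_{ji}$ are independent uniform matrices.

Call a connected set $S$ *dependent* if $\sum_{j\in S}\langle\lambda_j,L_j(\cdot)\rangle\equiv0$ for some vectors $\lambda_j$ that are all nonzero. For fixed $(\lambda_j)$, the coefficients of the confounders in $u(S)$ are independent and uniform. By (a), a set of size $n\le\delta d$ is thus dependent with probability at most

$$2^{tn-q|u(S)|}\le2^{-\gamma qn}.$$

The expected number of dependent sets of size at most $\delta d$ is at most $d\sum_{n\ge1}(4D\,2^{-\gamma q})^n$. Choose $q$, independently of $d$, so that this is at most $\gamma d/m$ and $\gamma q\ge m+1$.

Fix matrices with at most $\gamma d/m$ such sets, and let $E$ contain one variable from each. Then $|E|\le\gamma d/m$, and

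$$(L_j(C))_{j\in S}\text{ is uniform whenever }S\cap E=\emptyset\text{ and }|S|\le\delta d.\tag{3}$$

Otherwise some nonzero linear relation would hold on $S$. Distinct components of its support involve disjoint confounders, so each component would be a dependent set avoiding $E$.

### B.3 Proof of Theorem 2

**Transitions.** Let $A=\lceil2/\delta\rceil$, and draw the secret $\theta$ uniformly from $[A]^d$. An action consists of a key $a\in[A]^d$ and a guess $g\in(\mathbb F_2^q\cup\{\bot\})^{d'}$.

Variable $j$ is *live* if $a_j=\theta_j$ and $j\notin E$. A live variable outputs $L_j(C)$ plus an independent $\rho$-noise, and every other variable is uniform. By (3), all nominal mechanisms are uniform, so the strength is at most $\rho$.

A key is a *hit* if it agrees with $\theta$ in more than $\delta d$ places. By (3), the next state is exactly uniform after any key that is not a hit.

**Rewards.** Define

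$$\Psi(y,g)=t\,\#\{j:\ g_i\ne\bot\text{ for all }i\in u_j,\ y_j=L_j(g)\}-q\,\#\{i:g_i\ne\bot\},$$

and $\Psi^*(y)=\max_g\Psi(y,g)$. Set $r_1=0$ and $r_h=(\Psi+qd')/(2mqd)\in[0,1]$ for $h\ge2$.

If $Y$ is uniform, each variable contributes a factor of at most $2$ to $\mathbb E\,2^{\Psi(Y,g)}$. So

$$\mathbb E\,2^{\Psi^*(Y)}\le2^d\sum_g2^{-q\#\{i:\,g_i\ne\bot\}}=2^{d+d'},$$

and Jensen's inequality gives $\mathbb E\Psi^*\le d+d'\le\gamma qd$.

If $a=\theta$, couple the noises with $\omega$ so that $Y_j=L_j(C)$ on $\omega\setminus E$. For $S\subseteq\omega$, consider the guess equal to $C$ on $u(S)$ and to $\bot$ elsewhere. It shows that

$$\Psi^*(Y)\ge t(|S|-|E|)-q|u(S)|\ge q\sigma(S)-3\gamma qd.$$

By (b), $\mathbb E\Psi^*\ge2\gamma qd$.

Transitions depend only on the key, and the guess is chosen after the state is observed. Each transition whose key is not a hit therefore costs at least $\gamma/(2m)$ in expected regret.

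**Hits are rare.** Run the algorithm in the environment where all next states are uniform. Its keys are then independent of $\theta$. By Hoeffding's inequality, each is a hit with probability at most $e^{-\delta^2d/2}$.

This run can be coupled with the true run until the first hit. If $HK\le e^{\delta^2d/4}$ and $d$ is large, no hit occurs with probability at least $1/2$. Then

$$\mathcal{BR}(K)\ge\frac{\gamma}{2m}\cdot\frac{(H-1)K}2\ge\frac{\gamma HK}{8m}.$$

The theorem follows with $c=\min\{\gamma/(8m),\delta^2/4\}$ and $N=\max\{2^t,2^q+1,A\}$. ∎

## Appendix C. Proof of Theorem 3

**Selectors.** A *selector* is a complete binary tree of depth $q$ with its own action bit. Its non-root nodes are state bits, initially $0$, and its root counts as $1$. A node becomes $1$ at the next step exactly when its tree parent is $1$ and the action bit points to its side.

All leaves are $0$ during the first $q$ steps. At step $q+1$ exactly one leaf is $1$, and the agent chooses which. Selectors have no hidden parents. If $q=0$, they are omitted.

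**The cycle.** There are $\ell$ further state bits $Y_j$, indexed cyclically. Each has its own $g$ selectors and a key bit $a_j$. Its hidden parents are uniform bits $C_j$ and $C_{j+1}$. Its observed parents are $a_j$ and one secret leaf in each of its selectors, which leaves $M=2^{gq}$ candidates.

Bit $j$ is *live* if its secret leaves are all $1$ and $a_j$ equals a secret bit. A live bit outputs $C_j\oplus C_{j+1}$ plus a $\rho$-noise, and any other is uniform. The nominal mechanisms are uniform, so the strength is at most $\rho$. The prior is uniform over the $A=(2M)^\ell$ secrets.

The only nonzero reward is $r_H=\frac1\ell\#\{j:Y_j=a_j\oplus a_{j+1}\}$. Its maximum over the last action is $1$ if $Y$ has even parity, and $1-1/\ell$ otherwise.

**Reduction to a bandit.** Only the transition at step $q+1$ depends on the secret. At that step, the selected leaves and the key bits name one of the $A$ secrets.

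If the name is wrong, some bit is not live and $Y$ is uniform. If it is right, $Y$ has even parity with probability $(1+\rho^\ell)/2$ and is uniform given its parity. A wrong name therefore costs at least $\rho^\ell/(2\ell)$.

We finish as in Auer et al. (2002). Let $T_\theta$ count the episodes that name $\theta$, and let $\mathbb P_0$ be the law of the interaction when $Y$ is always uniform. Since $\rho^{2\ell}\le1/2$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)=-\tfrac12\ln(1-\rho^{2\ell})\,\mathbb E_0T_\theta\le\rho^{2\ell}\,\mathbb E_0T_\theta.$$

For $K\le A\rho^{-2\ell}/8$, the inequalities of Pinsker and Jensen give

$$\frac1A\sum_\theta\mathbb E_\theta T_\theta\le\frac KA+K\sqrt{\frac{\rho^{2\ell}K}{2A}}\le\frac K2.$$

Hence $\mathcal{BR}(K)\ge\rho^\ell K/(4\ell)$. ∎

## Appendix D. Proof of Theorem 4

We simulate a supercritical instance exactly by a subcritical two-step model.

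**The base instance.** Take the construction of Appendix B with $m=2$, $\Delta=3$, $H=2$ and strength $0.55$, so that $R=1.1$. It has $d_0$ variables with values in $\mathbb G=\mathbb F_2^t$. Call its confounders *hubs*, and write $L_j(C)=v_j+v'_j$, where each term depends on at most one hub.

Choose $\ell$ so large that

$$\rho:=0.6^{1/(2\ell+2)}\ge\max\{0.97,\ 1-|\mathbb G|^{-2}\}.$$

Define $\epsilon>0$ by $0.6(1-\epsilon)^\ell=0.55$, and take an integer $Q\ge\max\{|\mathbb G|,1/\epsilon\}$. None of these constants depends on $d_0$.

**Sources.** Fix $\phi:\mathbb Z_Q\to\mathbb G$ such that every nonzero element has exactly one preimage. A *source* is a coordinate of $s_1$ with two fresh hidden parents $U,U'$, uniform on $\mathbb Z_Q$. Using private randomness, it does the following.

1. Draw $\xi$ uniformly from $\mathbb G$, and let $\xi'$ be $\xi$ plus a $(1-\epsilon)$-noise.
2. Draw $e\in\phi^{-1}(\xi)$ and $e'\in\phi^{-1}(\xi')$ independently and uniformly.
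3. Output $(U+e,\,U'+e')$.

The output is uniform and independent of $(\xi,\xi')$. A variable that reads the source and $U$ can compute $\xi$, and one that reads the source and $U'$ can compute $\xi'$.

A pair $(e,e')$ mapped to $(0,0)$ has probability at least $|\mathbb G|^{-2}Q^{-2}$. For any other pair, one of the two preimage sets is a singleton. Its probability is then at least $\epsilon|\mathbb G|^{-2}Q^{-1}\ge|\mathbb G|^{-2}Q^{-2}$. A source therefore has strength at most $\rho$.

**Paths.** Replace each base variable $j$ by $2\ell+2$ coordinates of $s_2$, joined in a path by $2\ell+1$ links. Link $i$ supplies $\xi_i$ to coordinate $i$ and $\xi'_i$ to coordinate $i+1$. An odd link is a fresh confounder, uniform on $\mathbb G$, with $\xi_i=\xi'_i$. An even link is a source.

With $\xi'_0=v_j$ and $\xi_{2\ell+2}=v'_j$, set

$$Y_{j,i}=\xi'_{i-1}+\xi_i+n_{j,i},\qquad i=1,\dots,2\ell+2.$$

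The $n_{j,i}$ are independent $\rho$-noises, except that $n_{j,1}$ is uniform when $j$ is not live. Pad $s_1$ with constants, so that $d=(2\ell+2)d_0$.

Each $Y_{j,i}$ has at most two hidden parents and at most one observed parent, which is a source or a key coordinate. It touches one odd link, so its nominal mechanism is uniform and its strength is at most $\rho$.

**Exact simulation.** The sum $Y_j=\sum_iY_{j,i}$ equals $L_j(C)$ plus all the noises on the path. If $j$ is live, their sum is a $\beta$-noise with

$$\beta=\rho^{2\ell+2}(1-\epsilon)^\ell=0.55.$$

Otherwise their sum is uniform. So the vector $(Y_j)$ has the law of the base instance.

Given the hubs and the noises, the first $2\ell+1$ coordinates of each path are a bijective function of the uniform variables $\xi_1,\dots,\xi_{2\ell+1}$. The state $s_1$ is independent of the hubs, the noises and all the $\xi_i$. The learner thus observes the base instance together with independent randomness.

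Apply the base reward to the sums $Y_j$. Policies and algorithms for either instance can then be simulated on the other with the same rewards. The lower bound of Theorem 2 transfers, with a smaller constant $c$.

**Subcriticality.** In the new sibling graph, each base variable has become a path of $3\ell+2$ variables, sources included. Distinct paths meet only through hubs. Call a base variable open if its whole path is open. These events are independent and have probability

$$\rho^{3\ell+2}=0.6^{3/2}/\rho<0.48.$$

By Lemma 1 with $R<0.96$, the open clusters of the base graph have an exponential tail.

Fix a variable on the path of $j$. Let $\mathcal T$ be the union of the base clusters of the at most five base variables attached to the hubs of $j$. A cluster of the new graph can pass from one hub to another only along a fully open path. The cluster of our variable therefore reaches at most $2+|\mathcal T|$ hubs, and its size is at most $3(3\ell+2)(2+|\mathcal T|)$.

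The probability that it has size at least $n$ is thus at most $\min\{\rho,c_1e^{-c_2n}\}$, for positive constants $c_1,c_2$. Since $\rho<1$, this is at most $e^{-\kappa n}$ for some $\kappa>0$ and all $n\ge1$. ∎
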